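# Functional Learning of ARMAX Models in Open Loop without a Positive Real Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider ARMAX models whose coefficients, including those of the moving average noise, are unknown functions of a measured variable. This variable and the input are assumed independent of the noise, which is sub-Gaussian. The plant and the inverse noise filter are assumed stable along the trajectory, with known bounds.

We give a randomized batch algorithm with polynomial expected running time. Its total squared error over $T$ samples, weighted by the ideal regression vectors, is $O(N\log^6T+T\varepsilon^2\log T)$. Here $\varepsilon$ is a known bound on the error of representing the coefficients by $n$ interpolation functions. The number $N$ is the dimension spanned by these functions and their pairwise products, and is $O(n)$ for evenly spaced Gaussians and for piecewise polynomials. No positive real condition, slow variation, stationarity or persistence of excitation is needed. The bound yields an excitation condition for consistency which, for Gaussian noise, is necessary up to a logarithmic factor. It also yields the minimax rate for Hölder coefficients, up to a logarithmic factor.

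If learning parity with noise is hard, no comparable guarantee is possible in polynomial time under an undisclosed feedback law, even for second order plants.

## 1 Introduction

Many plants are linear at each operating point, with coefficients that depend in an unknown way on a measured variable such as airspeed or the position of a robot arm. Perkins, Mareels and Moore [1] proposed to learn this dependence by expanding each coefficient in $n$ interpolation functions and applying least squares. They sought the basic results on functional learning and persistence of excitation, with ARMAX models as the intended setting. Their analysis covers white equation noise, for which the model is a linear regression. It obtains excitation by having the function input variable move slowly, and it leaves open how identifiability can be guaranteed.

With moving average noise, part of the regression vector is unmeasured. For constant coefficients there are two classical remedies. Extended least squares substitutes residuals for the missing terms, and converges under a strict positive real condition [2], [3]. That condition can be avoided by first fitting a long autoregression [4].

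For coefficient functions the second remedy is very costly. An expansion to lag $j$ contains products of interpolation functions at $j$ different times, and so about $n^j$ parameters. The same growth appears in recent finite sample bounds for bilinear systems [5]. Instrumental variable methods for parameter-varying models [6], [7] need instruments that are informative along the trajectory. Guarantees for prediction error methods [8], [9] concern the global minimizer of a nonconvex criterion.

The question, then, is whether a tractable algorithm can learn the full model

$$y_k+\sum_{i=1}^r a_i(x_k)y_{k-i}=\sum_{i=0}^r b_i(x_k)u_{k-i}+\sum_{i=0}^r c_i(x_k)w_{k-i} \tag{1.1}$$

about as accurately as a linear regression, along an arbitrary trajectory $x_k$. Theorem 4.2 shows that it can, provided that $x_k$ and $u_k$ are external signals, the noise is sub-Gaussian, and the model is stable and stably invertible with known bounds. The error is linear, up to logarithms, in the dimension spanned by the interpolation functions and their pairwise products. Its dependence on the order and the stability bounds is polynomial. To our knowledge no tractable estimator was known to achieve this.

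The first idea is to use *adjoint regressors*. Write (1.1) in matrix form as $Ay=Bu+Cw$, and let $z$ be a guess at the noise-free output $m=A^{-1}Bu$. The residual $Bu-Az$ is sure to point towards $m$ only if $A+A'>0$, a condition of positive real type. The vector $A'(Bu-Az)$ used in Landweber's iteration [10] always does. We cannot compute this vector, since $A$ and $B$ are unknown. However, it lies in a known subspace of small dimension, and least squares on that subspace does at least as well, up to noise.

The second idea is that the output covariance obeys a linear equation of the same kind. Its adjoint direction factors into two matrices, each with few parameters, and a semidefinite relaxation finds an adequate substitute for it.

The closest results in spirit are those on recovering a solution of an unknown difference equation [11], which use shift invariance, and on inverse problems for partial differential equations [12], which use smoothness of the solution. Neither property holds here.

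Adjoint regressors look a few steps into the future, so feedback correlates them with the noise. Theorem 5.1 shows that, under a standard cryptographic assumption, undisclosed feedback defeats every polynomial-time method.

Section 2 collects preliminary results. Section 3 gives the signal model and estimates the noise-free output. Section 4 estimates the noise model and proves the main theorem. Section 5 treats feedback, and Section 6 concludes.

## 2 Preliminary Definitions and Theorems

A prime denotes transposition. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}X'Y$.

Throughout, $r\ge1$, $\kappa\ge2r+2$, $0<\delta<1$ and $\ell=\log(\kappa T/\delta)$. The letter $c$ denotes absolute constants and $L$ denotes factors of the form $c\kappa^c$. Both may change from line to line. The notation $X\lesssim Y$ means $X\le LY$. An event has *high probability* if its probability is at least $1-c\delta$.

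### 2.1 Function Representation

Let $K_1,\dots,K_n$ be known scalar interpolation functions with span $\mathcal K$. In counting dimensions we identify functions that agree at $x_1,\dots,x_T$.

**Definition 2.1** The *product space* $\mathcal V$ is the span of the functions $1$, $K_i$ and $K_iK_j$. Its dimension is denoted by $N$.

Always $N\le T$ and $N\le(n+1)(n+2)/2$. For the usual choices $N$ is proportional to $n$. Take Gaussians of a common width centred on a regular rectangular grid in $\mathbb R^d$, as in [1]. Each product is a multiple of a narrower Gaussian centred at a midpoint, so $N\le1+n+2^dn$. For piecewise polynomials of a given degree on a partition, $N\le2^dn$.

### 2.2 Quadratic Forms and Factorization

**Theorem 2.1** *Let $\zeta$ have independent entries with mean zero, variance one and $E\exp(\zeta_i^2/\kappa^2)\le2$. Fix a matrix $M$, a vector $v$ and $t\ge1$. With probability at least $1-4e^{-t}$,*

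$$|\zeta'M\zeta-\operatorname{tr}M|\lesssim\|M\|_F\sqrt t+\|M\|t,\qquad |v'\zeta|\lesssim|v|\sqrt t .$$

**Proof** These are the Hanson–Wright inequality [13] and the sub-Gaussian Hoeffding inequality. ∎

The next result is due to Nemirovski, Roos and Terlaky [14]. We include the proof of the form needed here.

**Lemma 2.2** *Let $q(\eta)=\eta'M_0\eta$ be any quadratic form on $\mathbb R^p$. Let $\Omega=\{\eta:\eta'M_i\eta\le1,\ i=1,\dots,h\}$ be bounded, where $M_i\ge0$ for $i\ge1$. Put $\alpha=8\log(4hp)$. One semidefinite program, followed by at most two random trials on average, produces $\eta\in\frac12\Omega$ with*

$$q(\eta)\ge(\max\nolimits_\Omega q-1)/\alpha .$$

**Proof** The maximum of $\operatorname{tr}M_0W$ subject to $W\ge0$ and $\operatorname{tr}M_iW\le1$ is at least $\max_\Omega q$. Take a feasible $W$ within 1 of this maximum, and an orthogonal $O$ for which $O'W^{1/2}M_0W^{1/2}O$ is diagonal. For a vector $\varsigma$ of independent random signs put $\eta=\alpha^{-1/2}W^{1/2}O\varsigma$. Then $q(\eta)=\operatorname{tr}(M_0W)/\alpha$ for every $\varsigma$.

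Also $\alpha\eta'M_i\eta=\sum_{j=1}^p(f_{ij}'\varsigma)^2$ for vectors with $\sum_j|f_{ij}|^2=\operatorname{tr}M_iW\le1$. By Hoeffding's inequality, $(f_{ij}'\varsigma)^2>\frac\alpha4|f_{ij}|^2$ has probability at most $1/(2hp)$. Hence $\eta\in\frac12\Omega$ with probability at least $1/2$. Repeat until this occurs. ∎

Let $\mathcal B$ be the set of symmetric matrices $Z$ with $\kappa^{-6}I\le Z\le\kappa^6I$. For $Z\in\mathcal B$ let $G(Z)$ be the lower triangular Cholesky factor, with positive diagonal.

**Lemma 2.3** *For $Z_0,Z_1\in\mathcal B$, $\|G(Z_1)-G(Z_0)\|_F\le\kappa^9\|Z_1-Z_0\|_F$.*

**Proof** Differentiate $Z=GG'$ along the segment from $Z_0$ to $Z_1$. The lower triangular matrix $X=G^{-1}\dot G$ satisfies $X+X'=G^{-1}\dot Z(G')^{-1}$. Now $\|X\|_F\le\|X+X'\|_F$ and $\|G^{\pm1}\|\le\kappa^3$, so $\|\dot G\|_F\le\kappa^9\|\dot Z\|_F$. ∎

## 3 Least Squares via Adjoint Regressors

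### 3.1 The Signal Model

We observe $(x_k,u_k,y_k)$ from (1.1) for $1\le k\le T$. The signals $y,u,w$ vanish for $k\le0$. With

$$\Theta'=[a_1\dots a_r\ \ b_0\dots b_r\ \ c_0\dots c_r],$$

$$\Phi_k'=[-y_{k-1}\dots-y_{k-r}\ \ u_k\dots u_{k-r}\ \ w_k\dots w_{k-r}],$$

the model is $y_k=\Phi_k'\Theta(x_k)$. We call $\Phi_k$ the *ideal regression vector*, since it contains the unmeasured noise.

Let $S$ be the $T\times T$ delay matrix, let $[f]=\operatorname{diag}(f(x_1),\dots,f(x_T))$, and put $a_0=1$. Then

$$Ay=Bu+Cw,\qquad A=\sum_i[a_i]S^i,\quad B=\sum_i[b_i]S^i,\quad C=\sum_i[c_i]S^i .$$

For any other coefficient function $\Psi$ the corresponding matrices are $A_\Psi,B_\Psi,C_\Psi$.

We make four assumptions. The numbers $r$, $\kappa$ and $\varepsilon\in[0,1]$ are known.

**A1** The sequence $x_k$ is deterministic. The input is $u_k=\bar u_k+\sigma_k\omega_k$, with $\bar u_k,\sigma_k$ deterministic and $|u_k|\le\kappa$. The case $\sigma_k=0$ is allowed.

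**A2** The variables $w_k$ and $\omega_k$ are all independent and satisfy the conditions of Theorem 2.1.

**A3** The entries of $\Theta(x_k)$ have modulus at most $\kappa$, $c_0(x_k)>0$, and $\|A^{-1}\|,\|C^{-1}\|\le\kappa$.

**A4** Some $\bar\Theta$ with entries in $\mathcal K$ is entrywise within $\varepsilon$ of $\Theta$ at every $x_k$.

Any random trajectory and bounded input that are jointly independent of $w$ are covered by conditioning on them. The bounds on the inverses in A3 hold uniformly in $T$ if the plant and the inverse noise filter are uniformly exponentially stable. The case $\varepsilon=0$ is called reconstructable in [1].

Put

$$m=A^{-1}Bu,\qquad H=A^{-1}C,\qquad\Sigma=HH',\qquad\text{so that } y=m+Hw .$$

Since $\|A\|,\|B\|,\|C\|\le\kappa^2$, we have $|m|\le\kappa^4\sqrt T$ and $\|H^{\pm1}\|\le\kappa^3$. Thus $\Sigma\in\mathcal B$ and $H=G(\Sigma)$. Theorem 2.1 with $M=I$ shows that, with high probability,

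$$|y|^2+\sum_k|\Phi_k|^2\lesssim T+\ell . \tag{3.1}$$

The expectation of the left side, given $u$, is $\lesssim T$.

### 3.2 Measures of Error

With $R_k=E\Phi_k\Phi_k'$ and $\tilde\Psi=\Psi-\Theta$, define

$$\mathcal E(\Psi)=\sum_k\big(\Phi_k'\tilde\Psi(x_k)\big)^2=|A_\Psi y-B_\Psi u-C_\Psi w|^2,$$

$$\mathcal D(\Psi)=\sum_k\tilde\Psi(x_k)'R_k\tilde\Psi(x_k).$$

The first is the measure that the classical theory of extended least squares controls. The second is its mean for fixed $\Psi$.

**Definition 3.1** A function $\Psi$ is *admissible* if its entries lie in $\mathcal K$ and have modulus at most $\kappa+1$ at every $x_k$.

The function $\bar\Theta$ is admissible. For admissible $\Psi$, the matrices $A_\Psi,B_\Psi,C_\Psi$ have norm at most $(r+1)(\kappa+1)\le\kappa^2$.

**Lemma 3.1** *Under A1–A3, with high probability every admissible $\Psi$ satisfies*

$$|\mathcal E(\Psi)-\mathcal D(\Psi)|\le\tfrac12\mathcal D(\Psi)+LN\ell .$$

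**Proof** For fixed $\Psi$ the vector $A_\Psi y-B_\Psi u-C_\Psi w$ has the form $v+M\zeta$. Here $\zeta=(\omega,w)$, the quantities $v$ and $M$ are deterministic, $\|M\|\lesssim1$, and $\mathcal D=|v|^2+\|M\|_F^2$. By Theorem 2.1,

$$|\mathcal E-\mathcal D|\le L(\sqrt{\mathcal Dt}+t)\le\tfrac12\mathcal D+Lt$$

with probability at least $1-4e^{-t}$.

The admissible functions form a ball, in the supremum norm on the trajectory, of dimension at most $(3r+2)N$. This ball has a $1/T$-net whose cardinality has logarithm $\lesssim N\ell$. Apply the bound on the net with $t=LN\ell$. By (3.1) and its counterpart in expectation, moving $\Psi$ by $1/T$ changes $\mathcal E$ and $\mathcal D$ by $\lesssim\ell$. ∎

From here until the proof of Theorem 4.2 we condition on $u$.

### 3.3 Adjoint Regressors

Define the known linear space of matrices

$$\mathcal F=\Big\{\sum_{i,j=0}^r(S')^i[f_{ij}]S^j:\ f_{ij}\in\mathcal V\Big\},\qquad p=2\dim\mathcal F\le\kappa^2N .$$

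Its members have at most $2r+1$ nonzero diagonals. Let $\bar A,\bar B,\bar C$ be the matrices of $\bar\Theta$. Then

$$\bar A'\bar B=\sum_{i,j}(S')^i[\bar a_i\bar b_j]S^j .$$

The two coefficient functions in each term are evaluated at the same time, which is why only the product space is needed. Hence

$$F_A=\bar A'\bar A,\qquad F_B=\bar A'\bar B,\qquad F_C=\bar A'\bar C$$

belong to $\mathcal F$. They have norm at most $\kappa^4$, and

$$\|F_A-A'A\|,\ \|F_B-A'B\|,\ \|F_C-A'C\|\le\kappa^3\varepsilon . \tag{3.2}$$

**Definition 3.2** The space of *adjoint regressors* at $z\in\mathbb R^T$ is

$$\mathcal U(z)=\{F_1u-F_2z:\ F_1,F_2\in\mathcal F\}.$$

Its dimension is at most $p$.

### 3.4 Iterated Least Squares Algorithm

Let the columns of $U_j$ be an orthonormal basis of $\mathcal U(z_j)$, computed from $z_j$ by a fixed rule. Starting from $z_0=0$, put

$$z_{j+1}=z_j+U_j\operatorname{round}\big(U_j'(y-z_j)\big), \tag{3.3}$$

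where each coordinate is rounded to a nearest integer. Set $\hat m=z_{J_1}$, where $J_1=\lceil\kappa^6\log(\kappa^4\sqrt T)\rceil$.

**Theorem 3.2** *Assume A1–A4. There is a finite set $\mathcal Z$, not depending on $w$, with $\log\#\mathcal Z\lesssim N\ell^2$, such that with high probability*

$$\hat m\in\mathcal Z,\qquad|y-\hat m|\le|y|,\qquad|\hat m-m|^2\lesssim N\ell^2+T\varepsilon^2 .$$

**Proof** A nearest integer is at least as close to a given number as zero is. Hence $|y-z_j|$ is nonincreasing, and $|z_j|\le2|y|$.

On the event (3.1), $|y|\le R$ for a deterministic $R$ with $R^2\lesssim T+\ell$. The integers in (3.3) then have modulus at most $R+1$. Let $\mathcal Z$ consist of all vectors that can be reached in at most $J_1$ steps using such integers. Then $\#\mathcal Z\le(J_1+1)(2R+3)^{pJ_1}$, which gives the stated size.

Let $\Pi_z$ be the orthogonal projection onto $\mathcal U(z)$. Apply Theorem 2.1 to $H'\Pi_zH$ and take a union bound. With high probability,

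$$|\Pi_zHw|^2\lesssim N\ell^2\quad\text{for all }z\in\mathcal Z . \tag{3.4}$$

Put $e_j=m-z_j$. The vector $F_Bu-F_Az_j$ lies in $\mathcal U(z_j)$. By (3.2) it is within $L\varepsilon\sqrt{T+\ell}$ of $A'Bu-A'Az_j=A'Ae_j$. The eigenvalues of $A'A$ lie in $[\kappa^{-2},\kappa^4]$. Therefore

$$|(I-\Pi_{z_j})e_j|\le|e_j-\kappa^{-4}(F_Bu-F_Az_j)|\le(1-\kappa^{-6})|e_j|+L\varepsilon\sqrt{T+\ell}.$$

By (3.3), $e_{j+1}$ equals $(I-\Pi_{z_j})e_j-\Pi_{z_j}Hw$ plus a rounding error of norm at most $\sqrt p/2$. With (3.4) this gives

$$|e_{j+1}|\le(1-\kappa^{-6})|e_j|+L(\sqrt N\,\ell+\varepsilon\sqrt T).$$

Iterate, and use $(1-\kappa^{-6})^{J_1}|m|\le1$. ∎

**Remarks:**

1. The iterates need not be outputs of any model in the class. No estimated filter is inverted, so no stability monitoring is required.

2. Rounding limits how much the regressors can depend on the noise. This is the description length argument of adaptive data analysis [15].

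3. The proof does not use the triangular structure of $A$. It applies to any well conditioned equation $Am=Bu$ for which $A'A$ and $A'B$ lie near a known linear space.

## 4 Learning the Noise Model and the Coefficient Functions

### 4.1 Adjoint Directions for the Covariance

We next estimate the $T\times T$ matrix $\Sigma$ from the single vector $y-\hat m$. It satisfies $A\Sigma A'=CC'$. At a trial value $Z\in\mathcal B$ the adjoint direction is

$$A'A(\Sigma-Z)A'A=(A'C)(A'C)'-(A'A)Z(A'A)' . \tag{4.1}$$

The linear span of such matrices can have dimension of order $N^2$. To keep the error linear in $N$ we retain the factored form.

Identify pairs $\eta=(F_1,F_2)\in\mathcal F^2$ with $\mathbb R^p$, using a fixed basis that is orthonormal for the Frobenius norm. Put

$$D_Z(\eta)=F_1F_1'-F_2ZF_2' .$$

**Definition 4.1** For $Z\in\mathcal B$ and $\rho\ge1$, the set $\Omega(Z,\rho)$ consists of the pairs whose entries have modulus at most $\kappa^4$ and which satisfy

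$$\|F_1-F_2G(Z)\|_F\le\kappa^{14}\rho .$$

This set has the form in Lemma 2.2 with $h=2T^2+1$, so $\alpha\lesssim\ell$. It contains the unit ball. On it, $\|F_i\|\le(2r+1)\kappa^4\le\kappa^5$.

The matrix $D_Z(\eta)$ is the symmetric part of $(F_1-F_2G)(F_1+F_2G)'$, where $G=G(Z)$. Hence for $\eta,\tilde\eta\in\Omega(Z,\rho)$,

$$\|D_Z(\eta)\|_F\le\kappa^{23}\rho,\qquad\|D_Z(\eta)\|\lesssim1,\qquad\|D_Z(\eta)-D_Z(\tilde\eta)\|_F\lesssim|\eta-\tilde\eta| . \tag{4.2}$$

### 4.2 Covariance Algorithm

Let $L_0\ge1$ be a constant to be chosen, and set

$$\mu=\frac1{\alpha\kappa^4},\qquad\tau=\frac\mu{\kappa^{46}},\qquad\rho_j^2=\kappa^{12}T\Big(1-\frac{\tau\mu}2\Big)^j,\qquad\rho_*^2=L_0(N\ell^6+\ell T\varepsilon^2).$$

Start from $Z_0=I$. While $\rho_j>\rho_*$, perform the following steps.

1. Apply Lemma 2.2 on $\Omega(Z_j,\rho_j)$ to the quadratic form
$$q_j(\eta)=\big\langle(y-\hat m)(y-\hat m)'-Z_j,\ D_{Z_j}(\eta)\big\rangle .$$
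2. Round the result to a nearest point $\eta_j$ of the grid $(T\sqrt p)^{-1}\mathbb Z^p$.
3. Form $Z_j+\tau D_{Z_j}(\eta_j)$ and clip its eigenvalues to $[\kappa^{-6},\kappa^6]$. Call the result $Z_{j+1}$.

Let $J_2$ be the index at which the loop stops, and put $\hat H=G(Z_{J_2})$.

**Theorem 4.1** *Assume A1–A4, and let $L_0=c_*\kappa^{c_*}$ with a sufficiently large absolute constant $c_*$. Then $J_2\lesssim\ell^3$, and with high probability*

$$\|\hat H-H\|_F^2\lesssim N\ell^6+\ell T\varepsilon^2 .$$

**Proof** Until $L_0$ is chosen, no constant in this proof depends on it. Since $\rho_*\ge1$ and $(\tau\mu)^{-1}\lesssim\ell^2$, we have $J_2\lesssim\ell^3$. Step 2 moves a point of $\frac12\Omega(Z_j,\rho_j)$ by at most $1/(2T)$. Since $\Omega(Z_j,\rho_j)$ is convex and contains the unit ball, it contains $\eta_j$.

*Control of the noise.* All the sets $\Omega(Z,\rho)$ lie in a ball of radius $L\sqrt T$, which contains at most $\exp(LN\ell)$ grid points. The matrix $Z_j$ is determined by $\eta_0,\dots,\eta_{j-1}$.

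Put $\eta^*=(F_C,F_A)$. Consider all tuples $(z,j,Z,\eta)$ in which $z\in\mathcal Z$, $j<J_2$, $Z$ can be reached by $j$ grid steps, and $\eta\in\Omega(Z,\rho_j)$ is a grid point or $\eta^*$. This collection does not depend on $w$ and has at most $\exp(LN\ell^4)$ members.

For one tuple write $D=D_Z(\eta)$ and $d=m-z$. Then

$$\big\langle(y-z)(y-z)'-\Sigma,D\big\rangle=(w'H'DHw-\operatorname{tr}H'DH)+2d'DHw+d'Dd .$$

By Theorem 2.1 and (4.2), the modulus of this expression is $\lesssim\rho_j\sqrt t+t+|d|^2$ with probability at least $1-4e^{-t}$. Take $t=LN\ell^4$, apply a union bound, and use Theorem 3.2. With high probability, for all $j<J_2$,

$$\big|q_j(\eta)-\langle\Sigma-Z_j,D_{Z_j}(\eta)\rangle\big|\lesssim\Delta_j:=\rho_j\sqrt N\,\ell^2+N\ell^4+T\varepsilon^2 . \tag{4.3}$$

This holds for $\eta=\eta_j$, and for $\eta=\eta^*$ whenever $\eta^*\in\Omega(Z_j,\rho_j)$. We work on this event and on (3.1).

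*Existence of a good direction.* We prove by induction that $e_j:=\|\Sigma-Z_j\|_F\le\rho_j$. This holds for $j=0$. Suppose that it holds for some $j<J_2$.

Since $A'C=A'AH$, Lemma 2.3 and (3.2) give

$$\|F_C-F_AG(Z_j)\|_F\le\kappa^4\|H-G(Z_j)\|_F+\kappa^7\varepsilon\sqrt T\le\kappa^{13}e_j+\kappa^7\rho_j\le\kappa^{14}\rho_j .$$

Thus $\eta^*\in\Omega(Z_j,\rho_j)$. By (3.2), $D_{Z_j}(\eta^*)$ differs from (4.1) by $\lesssim\varepsilon\sqrt T$ in Frobenius norm. The inner product of (4.1) with $\Sigma-Z_j$ is $\|A(\Sigma-Z_j)A'\|_F^2$. Hence

$$\langle\Sigma-Z_j,D_{Z_j}(\eta^*)\rangle\ge\kappa^{-4}e_j^2-L\rho_j\varepsilon\sqrt T . \tag{4.4}$$

*The computed direction.* We have $\|(y-\hat m)(y-\hat m)'-Z_j\|_F\lesssim T+\ell$. By (4.2), Step 2 therefore changes $q_j$ by $\lesssim\ell$. Lemma 2.2 gives $q_j(\eta_j)\ge(q_j(\eta^*)-1)/\alpha-L\ell$. Together with (4.3) and (4.4), this yields

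$$\langle\Sigma-Z_j,D_{Z_j}(\eta_j)\rangle\ge\mu e_j^2-\mu\rho_j^2\,L\Big(\frac{\varepsilon\sqrt T}{\rho_j}+\frac{\alpha\Delta_j}{\rho_j^2}\Big).$$

Since $\rho_j>\rho_*$ and $\alpha\lesssim\ell$, the bracket is $\lesssim L_0^{-1/2}$. Choose $L_0$ so large that the right side is at least $\mu e_j^2-\mu\rho_j^2/4$.

*Contraction.* Clipping is the Frobenius projection onto the convex set $\mathcal B$, which contains $\Sigma$. By (4.2),

$$e_{j+1}^2\le(1-2\tau\mu)e_j^2+\tfrac12\tau\mu\rho_j^2+\tau^2\kappa^{46}\rho_j^2\le\big(1-\tfrac12\tau\mu\big)\rho_j^2=\rho_{j+1}^2 .$$

This completes the induction. Hence $e_{J_2}\le\rho_*$, and Lemma 2.3 gives the result. ∎

### 4.3 Least Squares Estimate of the Functions

Let $\hat\Theta$ minimize, to within 1 and over admissible $\Psi$, the criterion

$$\hat{\mathcal D}(\Psi)=|A_\Psi\hat m-B_\Psi u|^2+\|A_\Psi\hat H-C_\Psi\|_F^2 . \tag{4.5}$$

This is linear least squares with linear constraints. In counting operations we use real arithmetic, with the usual polynomial costs for matrix factorizations and for convex programs solved to a prescribed accuracy.

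**Theorem 4.2 (Main theorem)** *Assume A1–A4. The estimate $\hat\Theta$ is computed in expected time polynomial in $T,n,\kappa$ and $\log(1/\delta)$. With probability at least $1-c\delta$,*

$$\mathcal E(\hat\Theta)+\mathcal D(\hat\Theta)\le c\kappa^c\Big(N\log^6\frac{\kappa T}\delta+T\varepsilon^2\log\frac{\kappa T}\delta\Big), \tag{4.6}$$

*where $c$ is an absolute constant.*

**Proof** The algorithm solves $J_1\lesssim\ell$ least squares problems, $J_2\lesssim\ell^3$ semidefinite programs and the quadratic program (4.5). All are of polynomial size.

Let $\mathcal D_u$ be the version of $\mathcal D$ conditional on $u$, namely

$$\mathcal D_u(\Psi)=|A_\Psi m-B_\Psi u|^2+\|A_\Psi H-C_\Psi\|_F^2 .$$

Put $e^2=|\hat m-m|^2+\|\hat H-H\|_F^2$. By the triangle inequality, every admissible $\Psi$ satisfies

$$\big|\hat{\mathcal D}(\Psi)^{1/2}-\mathcal D_u(\Psi)^{1/2}\big|\le\kappa^2e .$$

Since $\bar\Theta$ is admissible, it follows that

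$$\mathcal D_u(\hat\Theta)^{1/2}\le\mathcal D_u(\bar\Theta)^{1/2}+2\kappa^2e+1 .$$

By A4, $\mathcal D_u(\bar\Theta)\lesssim T\varepsilon^2$. Theorems 3.2 and 4.1 now give $\mathcal D_u(\hat\Theta)\lesssim N\ell^6+\ell T\varepsilon^2$ with high probability. Lemma 3.1, applied conditionally on $u$, transfers this bound to $\mathcal E(\hat\Theta)$. Applied unconditionally, it then transfers the bound to $\mathcal D(\hat\Theta)$. ∎

**Remarks:**

1. The trajectory may jump at every step and need not have limiting averages. The bound also allows partial excitation, overestimated orders and common factors. Directions that the data cannot reveal simply carry little weight in $\mathcal E$ and $\mathcal D$.

2. Ordinary regression on $n$ functions is a special case of (1.1), and already has error of order $n$. When $N=O(n)$ and $\kappa$ is fixed, the first term of (4.6) is therefore optimal up to logarithms.

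3. The powers of $\kappa$ and $\ell$ have not been optimized. The step sizes were chosen for the proof and are too cautious for practical use.

### 4.4 Persistence of Excitation and Rates

In this subsection A1–A3 hold for every $T$ with a fixed $\kappa$. The estimate $\hat\Theta_T$ is computed with $\delta=T^{-2}$.

In the reconstructable case write $\Theta(x)=\sum_iK_i(x)q_i$. Stack the $q_i$ into a vector $Q$ and the $K_i$ into a vector $K$. Let $\hat Q_T$ be a coefficient vector of $\hat\Theta_T$, and put

$$\mathcal I_T=\sum_{k\le T}K(x_k)K(x_k)'\otimes R_k .$$

**Theorem 4.3** *Suppose that $\Theta$ is reconstructable with fixed bounded functions $K_1,\dots,K_n$.*

*(a) Almost surely $(\hat Q_T-Q)'\mathcal I_T(\hat Q_T-Q)=O(\log^6T)$. In particular, $\hat Q_T\to Q$ almost surely if $\lambda_{\min}(\mathcal I_T)/\log^6T\to\infty$.*

*(b) If $w$ is Gaussian and $\lambda_{\min}(\mathcal I_T)$ stays bounded, no estimator is consistent throughout a neighbourhood of $Q$.*

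**Proof** Part (a) follows from (4.6) and the Borel–Cantelli lemma.

For (b), the matrices $\mathcal I_T$ are nondecreasing. By compactness there is a unit vector $v$ with $\sup_Tv'\mathcal I_Tv<\infty$. Let $\Psi$ have parameter $Q+tv$. Note that A3 implies $c_0(x_k)\ge1/\kappa$. Hence for small $t>0$ the function $\Psi$ satisfies A3, for all $T$, with $2\kappa$ in place of $\kappa$.

Put $V=C_\Psi^{-1}A_\Psi H$, which is lower triangular with $V_{kk}\ge1/(2\kappa^2)$. Given $u$, twice the Kullback–Leibler divergence of the law of $y$ under $\Theta$ from its law under $\Psi$ is

$$\|V-I\|_F^2+2\sum_k(V_{kk}-1-\log V_{kk})+|C_\Psi^{-1}(A_\Psi m-B_\Psi u)|^2 .$$

We have $V-I=C_\Psi^{-1}(A_\Psi H-C_\Psi)$ and $a-1-\log a\le(a-1)^2/a$. The displayed quantity is therefore $\lesssim\mathcal D_u(\Psi)$. Averaging over $u$, the divergence between the two laws of the data is $\lesssim t^2v'\mathcal I_Tv$, which is bounded in $T$. No sequence of tests can then have both error probabilities tending to zero. ∎

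**Theorem 4.4** *Let $x_k\in[0,1]^d$, and let the entries of $\Theta$ lie in a known Hölder ball of exponent $\beta>0$. Take $\mathcal K$ to be the piecewise polynomials of degree $\lfloor\beta\rfloor$ on cubes of side $h=1/\lceil T^{1/(2\beta+d)}\rceil$. Then almost surely*

$$T^{-1}\mathcal D(\hat\Theta_T)=O\big(T^{-2\beta/(2\beta+d)}\log^6T\big).$$

*If also $R_k\ge\lambda I$ for some $\lambda>0$ and all large $k$, the same bound holds for $T^{-1}\sum_{k\le T}|\hat\Theta_T(x_k)-\Theta(x_k)|^2$.*

**Proof** Here $N=O(h^{-d})$, and Taylor's theorem gives $\varepsilon=O(h^\beta)$. Apply (4.6) and the Borel–Cantelli lemma. For the last assertion, the finitely many early terms are bounded because $\hat\Theta_T$ is admissible. ∎

**Remarks:**

1. The exponent is optimal. The submodel $y_k=b_r(x_k)u_{k-r}+w_k$, with independent random signs $u_k$, Gaussian noise and $1\le b_r\le2$, has $R_k\ge\lambda I$ for $k>2r$. It is ordinary nonparametric regression. For evenly spread $x_k$ its minimax rate is the classical $T^{-2\beta/(2\beta+d)}$ [16].

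2. When $R_k\ge\lambda I$ for large $k$, the condition in Theorem 4.3(a) reduces to
$$\lambda_{\min}\Big(\sum_{k\le T}K(x_k)K(x_k)'\Big)\Big/\log^6T\to\infty .$$
This involves only the external trajectory and requires no time scale separation.

3. For example, let $r=1$ and $\inf_k|\sigma_k|>0$. The coefficient of $w_{k-2}$ in $y_{k-1}$ is $c_1(x_{k-1})-a_1(x_{k-1})c_0(x_{k-2})$. If it is bounded away from zero, then $R_k\ge\lambda I$ for $k>2$.

## 5 An Obstruction under Feedback

We now allow $u_k$ to be a randomized function of past data. The feedback law may depend on the plant, and it is not disclosed to the estimator. Extended least squares tolerates such inputs under its positive real condition [3]. Auxiliary notation in this section is local to it.

### 5.1 The Computational Assumption

For a secret $s\in\{0,1\}^\nu$ put $\chi(g)=(-1)^{s'g}$. A *noisy parity sample* is a pair $(g,\lambda)$, where $g$ is uniform on $\{0,1\}^\nu$ and $\lambda$ is a sign with $E[\lambda\mid g]=\chi(g)/2$.

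The *LPN assumption* states that no randomized polynomial-time algorithm recovers every $s$ from independent samples with probability at least $1/2$, for all large $\nu$. It is a standard unproved assumption in cryptography [17]. Its use against models with hidden state goes back to [18]. The difficulty here is that an ARMAX model displays its entire state at the output, up to noise. As usual, algorithms read real data to polynomially many digits.

**Theorem 5.1** *Under the LPN assumption, for any $c,\gamma>0$, no estimator with expected running time polynomial in $T,n,\kappa$ guarantees*

$$\mathcal E(\hat\Theta)\le(N\kappa)^cT^{1/2-\gamma} \tag{5.1}$$

*with probability $3/4$ for all plants and deterministic trajectories satisfying A3–A4 and all undisclosed feedback laws with $|u_k|\le1$. This holds even for $r=2$, $\varepsilon=0$ and standard Gaussian noise.*

### 5.2 The Plant and the Feedback Law

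We may assume $s_1=1$. To arrange this, prefix a random bit to each sample and change the sign of its label when that bit is 1. Let $M=\nu^q$, with an integer $q\ge2$ chosen later, and let $\theta=\nu^{-1}M^{-1/4}$.

Take $C=A$, so that $y=v+w$ with $Av=Bu$. The variable $x_k$ takes $\nu+4$ values, and the $K_i$ are their indicator functions. Each value is an instruction.

| Instruction | Effect |
|---|---|
| copy | $v_k=v_{k-2}$ |
| flip $j$, $1\le j\le\nu$ | $v_k=(-1)^{s_j}v_{k-2}$ |
| input | $v_k=v_{k-2}-\theta u_k/4$ |
| combine | $v_k=4(v_{k-1}-v_{k-2})$ |
| duplicate | $v_k=v_{k-1}$ |

Draw independent uniform strings $g_1,\dots,g_{M+1}\in\{0,1\}^\nu$ in advance. Let flip$(t,j)$ mean flip $j$ if $g_{tj}=1$, and copy otherwise.

There are $M$ periods of length $4\nu+4$, so $T=(4\nu+4)M$. The input is a sign $U_t$ at the first instant of period $t$ and zero at all other instants. Put

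$$z_1=0,\qquad z_{t+1}=U_t\chi(g_t),\qquad e_t=z_t-U_t/4 .$$

Period $t$ issues instructions in pairs, as in the following table. The last column follows by induction.

| Step | Instruction pairs | Last two values of $v/\theta$ afterwards |
|---|---|---|
| 1 | (input, copy) | $(e_t,\ z_t\chi(g_t))$ |
| 2 | (flip$(t,j)$, copy), $j=1,\dots,\nu$ | $(e_t\chi(g_t),\ z_t\chi(g_t))$ |
| 3 | (combine, duplicate) | $(z_{t+1},\ z_{t+1})$ |
| 4 | (copy, flip$(t+1,j)$), $j=1,\dots,\nu$ | $(z_{t+1},\ z_{t+1}\chi(g_{t+1}))$ |

Steps 3 and 4 turn any state into one of the form $(z,z\chi(g_{t+1}))$. With zero input, Steps 1–3 of the next period turn such a state into zero. Every column of $A^{-1}$ is therefore supported on at most three consecutive periods and has entries of modulus at most 8. Thus A3 holds with $\kappa=96(\nu+1)$, while $N\le\nu+4$ and $\varepsilon=0$.

A *truncation* of a string keeps its first $j$ bits, for some $0\le j\le\nu$, and sets the rest to zero. Since $z_t\chi(g_t)=e_t\chi(g_t)+z_{t+1}/4$, every $k$ in period $t$ has

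$$v_k=\theta\beta_k^+e_t\chi(h_k^+)+\theta\beta_k^-z_{t+1}\chi(h_k^-).$$

Here $h_k^+$ and $h_k^-$ are truncations of $g_t$ and $g_{t+1}$ respectively. Their lengths, and the numbers $\beta_k^\pm\in[0,1]$, depend only on the position of $k$ within the period.

The controller knows the plant, so it can compute $w_k$ after seeing $y_k$. It draws an independent standard Gaussian $w_k^\perp$ and puts $w_k^\pm=(w_k\pm w_k^\perp)/\sqrt2$. It then forms

$$Y_k^+=\sqrt2\,\theta\beta_k^+e_t\chi(h_k^+)+w_k^+,\qquad Y_k^-=\sqrt2\,\theta\beta_k^-z_{t+1}\chi(h_k^-)+w_k^- .$$

The $w_k^\pm$ are independent standard Gaussians, and $y_k=(Y_k^++Y_k^-)/\sqrt2$.

For $2\le t\le M$, let *group $t$* be the triple $(Y^-,U_t,Y^+)$, where $Y^-$ is taken from period $t-1$ and $Y^+$ from period $t$. These vectors equal $z_t\pi^-$ and $e_t\pi^+$ respectively, plus standard Gaussian noise. Each entry of $\pi^\pm$ is a known number in $[0,\sqrt2\theta]$ times $\chi$ of a truncation of $g_t$. Put

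$$\Lambda^-=\exp\big(z_t(\pi^-)'Y^--\tfrac12|\pi^-|^2\big),\qquad\Lambda^+=\exp\big(e_t(\pi^+)'Y^+-\tfrac12e_t^2|\pi^+|^2\big).$$

The feedback law takes $U_1$ uniform. For $t\ge2$ it takes $U_t$ to be a sign with conditional mean

$$z_t\min\{1,\ 1/(4\Lambda^-)\} .$$

This law is causal, because $\Lambda^-$ is known at the end of period $t-1$.

### 5.3 Proof of Theorem 5.1

*Approximation of the data law.* Use as reference measure the law under which $Y^\pm$ are standard Gaussian and $U_t$ is uniform, all independent. Given the strings and the preceding groups, group $t$ has density

$$f=\big(\Lambda^-+U_tz_t\min\{\Lambda^-,1/4\}\big)\Lambda^+ .$$

In every fixed $L^a$ norm with $a<\infty$, each $\Lambda^\pm-1$ is $O(\sqrt\nu\theta)$ and differs from its linear term by $O(\nu\theta^2)$. Also

$$0\le\tfrac14-\min\{\Lambda^-,\tfrac14\}\le(\Lambda^--1)^2,\qquad(1+U_tz_t/4)\,e_t=\tfrac{15}{16}z_t .$$

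Consequently, in $L^2$,

$$f=1+z_t\Big[\tfrac14U_t+(\pi^-)'Y^-+\tfrac{15}{16}(\pi^+)'Y^+\Big]+O(\nu\theta^2). \tag{5.2}$$

Inside the bracket, clip each coordinate of $Y^\pm$ to $[-b,b]$, where $b=1/(100\nu\theta)$. For a standard Gaussian $Y$ we have $E(|Y|-b)_+^2\le15/b^4$. Clipping therefore changes (5.2) by $O(\sqrt\nu\theta/b^2)$ in $L^2$. This is $O(\nu\theta^2)$ because $\theta\le\nu^{-3/2}$. Dropping the remainder leaves a density

$$\tilde f=1+U_{t-1}\chi(g_{t-1})\sum_i\chi(h_{ti})\psi_i . \tag{5.3}$$

The $h_{ti}$ are truncations of $g_t$ of known lengths. Each $\psi_i$ is a known odd function of one coordinate of the group, and $\sum_i\sup|\psi_i|\le1/2$.

Thus $\tilde f\ge1/2$. The Kullback–Leibler divergence of $f$ from $\tilde f$ is at most $\int(f-\tilde f)^2/\tilde f=O(\nu^2\theta^4)$.

Replace every $f$ by $\tilde f$. Replace also the two ungrouped vectors, $Y^+$ of period 1 and $Y^-$ of period $M$, by pure noise. By the chain rule the total divergence is $O(M\nu^2\theta^4+\nu\theta^2)=o(1)$. By Pinsker's inequality, the modified law of the data is within $o(1)$ of the true law in total variation.

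*Simulation from parity samples.* Fix positive probabilities $p_i\ge2\sup|\psi_i|$ with sum one. Draw $g_M$ and $g_{M+1}$ uniformly. For $t=M,\dots,2$, draw an index $i_t$ with law $(p_i)$, take a fresh parity sample $(g,\lambda_t)$, and set

$$g_{t-1}=g\oplus h_{t,i_t},$$

where $\oplus$ is addition modulo 2. The strings so obtained are independent, uniform, and independent of the indices. Given the strings and the indices, the labels are independent, and $\lambda_t$ has mean $\frac12\chi(g_{t-1})\chi(h_{t,i_t})$.

Now draw $U_1$ uniformly. For $t=2,\dots,M$, draw group $t$ from the known density

$$1+2U_{t-1}\lambda_t\psi_{i_t}/p_{i_t},$$

which takes values in $[0,2]$ and can be sampled by rejection. Averaging over $(i_t,\lambda_t)$ gives (5.3). So the modified law can be generated in polynomial time without knowing $s$.

*Recovery of the secret.* Return to the true law, and fix $j\ge2$. Let $k$ be the time of flip$(t+1,j)$ in Step 4 of period $t$. Then $u_k=u_{k-1}=u_{k-2}=0$, and

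$$v_{k-1}=\theta z_{t+1},\qquad v_{k-2}=\theta z_{t+1}\varsigma_t,\qquad\varsigma_t=\prod_{i<j}(-1)^{s_ig_{t+1,i}} .$$

Since $s_1=1$, the sign $\varsigma_t$ is uniform. The string $g_{t+1}$ and the noise of period $t$ are independent of $z_{t+1}$ and of all earlier periods. Hence the vectors

$$\zeta_t=g_{t+1,j}\,\big(1,\ \varsigma_t,\ z_{t+1}w_k,\ z_{t+1}w_{k-1},\ z_{t+1}w_{k-2}\big)'$$

are independent and identically distributed, with $E\zeta_t\zeta_t'=I/2$. By Chebyshev's inequality, $\sum_t\zeta_t\zeta_t'\ge(M/4)I$ for all $j\ge2$ with probability $1-O(\nu/M)$.

For any $\Psi$, let $\tilde a_2(j)$ be its error in $a_2$ at the instruction flip $j$. When $g_{t+1,j}=1$, the quantity $z_{t+1}\Phi_k'\tilde\Psi(x_k)$ is a linear form in $\zeta_t$. Its coefficients do not depend on $t$, and the second is $-\theta\tilde a_2(j)$. On the event above it follows that

$$\mathcal E(\Psi)\ge\frac{M\theta^2}4\max_{j\ge2}\tilde a_2(j)^2=\frac{\sqrt M}{4\nu^2}\max_{j\ge2}\tilde a_2(j)^2 .$$

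Choose $q$ so large that the right side of (5.1) is less than $\sqrt M/(4\nu^2)$ for large $\nu$. The true value of $a_2$ at flip $j$ is $-(-1)^{s_j}$. Any estimate satisfying (5.1) therefore reveals $s$ through its signs.

Run the supposed estimator on the simulated data, stopping it at eight times its expected time bound. This recovers $s$ with probability at least $3/4-1/8-o(1)$, contrary to the LPN assumption. ∎

**Remarks:**

1. The obstruction is computational. Search all the candidate secrets and minimize $|y-v_\Psi|^2$, where $v_\Psi=A_\Psi^{-1}B_\Psi u$. For each candidate, $d=v-v_\Psi$ is predictable, so $\exp(-d'w/2-|d|^2/8)$ has mean one. At the minimizer the exponent is at least $|d|^2/8$. A union bound gives $\mathcal E=|A_\Psi d|^2=O(\nu+\log(1/\delta))$ with probability $1-\delta$.

2. The same plants and trajectories are covered by Theorem 4.2 when driven by any bounded external input.

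3. In this example $\kappa$ grows linearly with $n$. The theorem does not exclude methods whose cost or error is exponential in $\kappa$, nor methods that use a known feedback law.

## 6 Conclusion

With external signals and known stability bounds, the coefficient functions of an ARMAX model can be learnt in polynomial time, without a positive real condition and however fast the function input variable moves. For the standard interpolation functions, the error is that of linear regression up to logarithms and a polynomial in the order and stability bounds. In the reconstructable Gaussian case, the excitation needed is within a logarithmic factor of what any method needs. Under the LPN assumption, this guarantee does not extend to arbitrary undisclosed feedback.

It remains open whether a recursive algorithm can attain the same bound, and whether $N$ can be replaced by $n$ for arbitrary interpolation functions.
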